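# Stable identifiability and equivalence to neural ODEs in hybrid differential equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid models combine mechanistic differential equations with unknown functions that are learnt from data. Structural identifiability describes what an exact fit of such a model reveals, but training only makes the misfit small. We determine what a small misfit reveals, by computing the set of systems whose trajectories a hybrid model can approximate. For models with one additive unknown function per equation, the answer is governed by the graph that records which variables enter which functions. When this graph is strongly connected there is a dichotomy. If no unknown function depends on the variable whose equation it enters, then bounded fits approximate only members of the model. If even one does, then bounded fits approximate every ODE on the same state space, whatever the mechanistic terms and parameter values. In particular, a ring with one function of two variables and $n-1$ functions of one variable is as expressive as a neural ODE. We give the exact answer for every graph, provided the mechanistic terms create no new paths, and treat models with a single unknown function under an observability condition. As a consequence, a structurally identifiable parameter may admit no informative confidence set at any sample size, even when every state is observed.

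## 1 Introduction

The equations governing a natural system are often known only in part. Neural ordinary differential equations (ODEs) respond by learning the whole right-hand side [1]. Hybrid models, such as universal differential equations, keep the known terms and learn the rest [2]. The modeller's knowledge then enters through the mechanistic terms and through the list of variables on which each unknown function may depend. The hope is that this knowledge makes the fitted model interpretable and testable.

Structural identifiability is the classical test of this hope [3]. Loman, Browning and Baker recently extended it from parameters to unknown functions [4], and then to unknown observation maps [5]. They observed that if every equation contains an unknown function of the *entire* state, these functions absorb the mechanistic terms and the hybrid model is just a neural ODE [4, Sections 3.3–3.4]. With shorter argument lists, exact absorption generally fails and parameters can be identifiable. They closed by asking when mechanistic assumptions really constrain the dynamics that are learnt.

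Structural identifiability answers this question for exact fits. For parameters in a compact set that is enough, since nearly exact fits lie near exact ones. Universal approximators do not form a compact set. Compensation between networks and parameters has been seen numerically [6], and convergence can be enforced by regularisation [7]. Network reconstruction with uncertain coupling functions has also been analysed through exact indistinguishability [8]. To our knowledge, the systems that a hybrid model can approximate have not been characterised. Universal approximation of vector fields does not apply, because the fields of a hybrid model form a closed, proper affine subspace. Results that approximate maps using time-dependent weights [9] do not apply either, because here the model is autonomous and entire trajectories must be matched.

Our constructions build on several older ideas. We use averaging for most initial conditions [10], homogenisation of scalar ODEs [11] and sliding motion [12]. It is well known that oscillating inputs can create new directions of motion [13]. In decentralised control, it is also known that controllers can signal to each other through the state, using memory or time-dependent gains [14–16]. Here the signalling is done by static, uniformly bounded functions, and we determine exactly how far it reaches.

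We make four contributions. First, we compute the bounded limits of a hybrid model with arbitrary argument lists (Theorem 3.1). Second, we deduce that an argument graph forces equivalence to a neural ODE exactly when it is strongly connected and has a loop. Third, we show that a single unknown function can imitate dependence on variables that are not among its arguments (Theorem 3.3). Fourth, we obtain an exact criterion for parameter recovery, and an impossibility result for testing in the spirit of Shah and Peters [17].

## 2 Stable identifiability: definition and scope of this work

Fix a time $T>0$ and a compact convex polytope $Q\subset\mathbb R^n$ with non-empty interior $Q^\circ$. A *box* is a product of compact intervals. A *field* is a Lipschitz map $V:Q\to\mathbb R^n$, and $\|\cdot\|$ is the supremum norm. Let $X^V(t,x)$ be the solution of $\dot X=V(X)$, $X(0)=x$, held fixed once it reaches the boundary of $Q$. We measure misfit by the metric

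$$
d(V,W)=\Big(\int_Q\sup_{0\le t\le T}|X^V(t,x)-X^W(t,x)|^2\,dx\Big)^{1/2}. \tag{2.1}
$$

This corresponds to ideal data: all states are observed without noise, at all times and from all initial conditions.

For $S\subseteq\{1,\dots,n\}$, let $\operatorname{Lip}(S)$ be the set of functions $\phi(x_S)$ on $Q$, where $\phi$ is bounded and Lipschitz and $x_S=(x_j)_{j\in S}$. Unknown functions range over such sets. Parameters $p$ range over a compact set. Mechanistic terms $g(x;p)$ are continuous, and Lipschitz in $x$ uniformly in $p$.

**Definition 2.1.** Let $\mathcal M$ and $\mathcal N$ be sets of fields.

- A field $V$ is a *limit* of $\mathcal M$ if $d(W^N,V)\to0$ for some $W^N\in\mathcal M$. It is a *bounded limit* if also $\sup_N\|W^N\|<\infty$.
- $\mathcal M$ *imitates* $\mathcal N$ if for every $B$ there is a $B'$ such that every $V\in\mathcal N$ with $\|V\|\le B$ is a limit of $\{W\in\mathcal M:\|W\|\le B'\}$.

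Imitation is transitive. Uniform convergence of fields implies convergence in $d$ (Lemma A.1). The approximating functions in our results can therefore be taken to be neural networks with any continuous non-polynomial activation, since these approximate continuous functions uniformly on compact sets [18].

**Definition 2.2.** Let the true unknowns $(f^*,p^*)$ give the field $V^*$. A parameter $p_l$ is:

- *structurally identifiable* if every choice $(f,p)$ with zero misfit to $V^*$ has $p_l=p_l^*$;
- *stably identifiable* if $p_l^N\to p_l^*$ whenever the misfit of $(f^N,p^N)$ tends to zero and the $f^N$ are uniformly bounded.

The first notion is that of [4] under full observation. Our positive results assume full observation. Our negative results also hold under partial observation.

Section 3 describes the limits of general classes of models. Section 4 draws the consequences for inference, and Section 5 treats two examples. The main proofs are in Appendix A.

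## 3 Limits of general classes of models

### 3.1 Sparsely augmented systems of ODEs

Consider a model in which each equation contains an unknown function of a prescribed list of variables:

$$
\dot X_i=f_i(X_{S_i})+g_i(X;p),\qquad i=1,\dots,n. \tag{3.1}
$$

For fixed $p$, let $\mathcal M(S,g)$ be the set of fields with $V_i-g_i\in\operatorname{Lip}(S_i)$ for all $i$.

The *argument graph* has an edge $j\to i$ when $j\in S_i$. It has a *loop* at $i$ when $i\in S_i$. Only unknown functions contribute edges, so a mechanistic decay term is not a loop. Let $\operatorname{An}(i)$ consist of $i$ and all vertices with a directed path to $i$. Call a vertex a *relay* if its strongly connected component contains a loop, and let $R$ be the set of relays. The *completed* argument lists are

$$
\bar S_i=S_i\cup\bigcup_{k\in S_i\cap R}\operatorname{An}(k). \tag{3.2}
$$

We assume that the mechanistic terms create no new paths:

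$$
g_i\in\operatorname{Lip}(\operatorname{An}(i))\quad\text{for all } i. \tag{3.3}
$$

This is no restriction when the graph is strongly connected.

**Theorem 3.1.** *Let $Q$ be a box and assume (3.3). The bounded limits of $\mathcal M(S,g)$ are exactly the fields in $\mathcal M(\bar S,g)$. More precisely:*

*(i) $\mathcal M(S,g)$ imitates $\mathcal M(\bar S,g)$.*

*(ii) If $V$ is a field, $W\in\mathcal M(S,g)$, $j\notin\bar S_i$ and $\varphi\in C_c^\infty(Q^\circ)$, then*

$$
\Big|\int_Q(V_i-g_i)\,\partial_j\varphi\,dx\Big|\le C\,d(V,W)^{1/2}. \tag{3.4}
$$

*The constant $C$ depends only on $Q$, $T$, $\varphi$, and bounds for $\|W\|$, $\|V\|$, $\|g\|$ and the Lipschitz constants of $V$ and $g$.*

Two mechanisms lie behind part (i). A variable with a loop can be made to linger at chosen positions within each short interval. These positions encode its inputs, and any function of that variable can read the code. A variable with a loop can also lock on to fine stripes in the plane of two arguments, and so measure the speed of the other argument. Part (ii) shows that no further dependencies can be imitated.

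For example, in the chain $1\to2\to3$, a loop at vertex 2 or 3 lets the third equation imitate any direct dependence on $X_1$. A loop at vertex 1 alone does not. If every vertex has a loop, then $\bar S_i=\operatorname{An}(i)$, and two graphs with the same transitive closure have the same bounded limits.

### 3.2 Neural ODEs

A neural ODE, viewed as a model class, is the set of all fields.

**Corollary 3.2.** *Let $Q$ be a box. If the argument graph is strongly connected and has at least one loop, then $\mathcal M(S,g)$ imitates the set of all fields, for every $g$. For $g=0$, both conditions are necessary.*

*Proof.* Under the two conditions every vertex is a relay and every $S_i$ is non-empty, so $\bar S_i=\{1,\dots,n\}$. Conversely, $\bar S_i\subseteq\operatorname{An}(i)$ always holds, and $i\notin S_i=\bar S_i$ if there are no loops. Now apply Theorem 3.1. ∎

Thus the ring

$$
\dot X_1=f_1(X_1,X_n),\qquad \dot X_2=f_2(X_1),\quad\dots,\quad \dot X_n=f_n(X_{n-1})
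$$

reproduces any $n$-dimensional ODE with arbitrarily small misfit. It needs no additional states, change of coordinates or time dependence. Adding mechanistic terms, whether right or wrong, does not alter this.

### 3.3 Partially augmented systems of ODEs

Many applications have just one unknown function:

$$
\dot X_1=f(X_S)+g_1(X),\qquad \dot X_i=g_i(X),\quad i=2,\dots,n. \tag{3.5}
$$

An unknown reaction rate that enters several equations can be brought to this form by a linear change of variables, as in Section 5.1. Put $D=\sum_{i\ge2}g_i\,\partial_i$. This is the time derivative when $X_1$ is held constant.

**Theorem 3.3.** *Let $g$ be real analytic near $Q$ and let $1\in S$. Suppose that, for some $r$, the map*

$$
x\mapsto(x_S,Dx_S,\dots,D^rx_S) \tag{3.6}
$$

*is injective on $Q$. Then the limits of the model (3.5) are exactly the fields $V$ with $V_i=g_i$ for all $i\ge2$. If $g_1\in\operatorname{Lip}(S)$, the model imitates this set of fields.*

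The hypothesis says that the state is observable from the arguments of $f$ when $X_1$ is held constant. Proposition 3.2 of [4] shows that $f$ absorbs mechanistic terms that depend only on its arguments. Theorem 3.3 shows that, in the limit, it absorbs every term in its equation.

### 3.4 Models that are stable

The phenomenon disappears when no function acts on its own arguments. Under a sign condition, it also disappears for a single function of one variable.

**Proposition 3.4.**

*(i) Let $Q$ be a box and suppose that (3.1) has no loops. Condition (3.3) is not required, and some $f_i$ may be absent. For every $W$ in the model, every field $V$ and every $\psi\in C_c^\infty(Q^\circ)$,*

$$
\Big|\int_Q(V_i-W_i)\,\psi\,dx\Big|\le C\,d(V,W)^{1/2},
$$

*with $C$ as in (3.4). Every bounded limit belongs to the model, and every structurally identifiable parameter is stably identifiable.*

*(ii) In (3.5), let $S=\{1\}$, and suppose that the fields given by functions $f^N$ converge in $d$ to a field $V$. Let $J$ be an open interval. Suppose that, for each $z\in J$, the restriction of $V_1$ to $\{x_1=z\}$ takes both signs arbitrarily near some point of $Q^\circ$. Then $f^N$ converges locally uniformly on $J$ to a function $f$, and $V_1=f+g_1$ wherever $x_1\in J$.*

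Part (i) covers the fully observed mutual activation loops of [4]. Together with Corollary 3.2, it gives the dichotomy stated in the abstract.

## 4 Consequences for inference

Stable identifiability can be decided by ordinary structural analysis, applied after completing the argument lists.

**Proposition 4.1.** *Let $Q$ be a box and assume (3.3) for every $p$. A parameter of (3.1) is stably identifiable if and only if it is structurally identifiable in the model with argument lists $\bar S_i$.*

Explicitly, exact fits determine the functions $\partial_jg_i(\cdot\,;p)$ for $j\notin S_i$. Nearly exact fits determine only those with $j\notin\bar S_i$.

The lost information cannot be recovered by a better statistical method. Consider $m$ independent experiments whose initial conditions are drawn from a density on $Q$ and are known exactly. In each, a continuous output $G(X)$ is measured at fixed times $t_1,\dots,t_K\in[0,T]$, with independent Gaussian errors of fixed positive variance.

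**Proposition 4.2.** *Let the true field be $V$, and let $m$ be arbitrary.*

*(i) If $V$ is a limit of $\mathcal M$, then any test that has level $\alpha$ on $\mathcal M$ rejects with probability at most $\alpha$.*

*(ii) Suppose that a confidence set for $p$ has coverage at least $1-\alpha$ for all $(f,p)$. If $V$ is a limit of the models with parameter value $p'$, then the set contains $p'$ with probability at least $1-\alpha$.*

In the setting of Corollary 3.2, the model therefore cannot be falsified, and every parameter value is as plausible as the true one.

*Remark 4.3.* A bound on derivatives restores stability. Suppose that $V$ and $W$ are bounded by $B$ and have Lipschitz constants at most $\Lambda$, where $\Lambda\ge1$. On a compact set $Q'\subset Q^\circ$, difference quotients over a short time $\delta$ give $\|V-W\|_{L^2(Q')}\le C(\Lambda\delta+d(V,W)/\delta)$. Hence $\|V-W\|_{L^2(Q')}\le C(\Lambda\, d(V,W))^{1/2}$. Fits that converge to a field outside the model must therefore become steep. Any guarantee about an unstable parameter rests on a further restriction of this kind.

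## 5 Applications

In both examples $Q$ is a box in the open positive orthant, and all species are observed.

### 5.1 Chemical reaction networks

A substrate $X_1$ binds an enzyme $X_2$ at an unknown rate. The complex $X_3$ dissociates with rate constant $k_1>0$ and releases product with rate constant $k_2>0$:

$$
\begin{aligned}
\dot X_1&=-f(X_1,X_2)+k_1X_3,\\
\dot X_2&=-f(X_1,X_2)+(k_1+k_2)X_3,\\
\dot X_3&=f(X_1,X_2)-(k_1+k_2)X_3 .
\end{aligned}
$$

**Proposition 5.1.** *The unknowns $f$, $k_1$ and $k_2$ are structurally identifiable, and $k_2$ is stably identifiable. For every value of $k_1$, however, the true field is a bounded limit of models with that value. If $f^*\ge0$ and $k_1>k_1^*$, the approximating rate laws can be taken non-negative.*

A single unknown rate law thus makes the dissociation constant unrecoverable without further assumptions, although that rate law does not depend on the complex.

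### 5.2 The Lotka–Volterra model

Consider a food chain with a resource $X_1$, a consumer $X_2$ and a top predator $X_3$. The question is whether the top predator also feeds directly on the resource:

$$
\dot X_1=f_1(X_1,X_2)-\alpha X_1X_3,\qquad
\dot X_2=f_2(X_1,X_2,X_3),\qquad
\dot X_3=f_3(X_2,X_3)+\beta X_1X_3 .
$$

All unknowns are structurally identifiable, because $\partial_3V_1=-\alpha x_1$ and $\partial_1V_3=\beta x_3$. Corollary 3.2 nevertheless applies, and here the imitation is explicit.

**Proposition 5.2.** *Suppose that $f_2\ne0$ almost everywhere. Choose $\varepsilon>0$ with $\varepsilon(x_1+x_3)<1$ on $Q$, and put*

$$
\begin{aligned}
f_1^N&=f_1-\frac{2\alpha}{\varepsilon}\,x_1\sin(2\pi Nx_2),\\
f_2^N&=\frac{f_2}{1+\varepsilon x_1\cos(2\pi Nx_2)+\varepsilon x_3\sin(2\pi Nx_2)},\\
f_3^N&=f_3+\frac{2\beta}{\varepsilon}\,x_3\cos(2\pi Nx_2).
\end{aligned}
$$

*The models with these functions and no direct feeding converge in $d$ to the model with functions $f_i$ and feeding rates $\alpha,\beta$.*

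*Proof.* Apply Lemma A.2 with $k=2$ and $\rho=1+\varepsilon x_1\cos2\pi\tau+\varepsilon x_3\sin2\pi\tau$. The $\rho$-weighted means of $\sin2\pi\tau$ and $\cos2\pi\tau$ are $\varepsilon x_3/2$ and $\varepsilon x_1/2$. ∎

If each $f_i$ vanishes when species $i$ is absent, then so does $f_i^N$.

## 6 Discussion

We have determined how much of the structure of a hybrid model survives when exact fits are replaced by nearly exact ones. For the models of Section 3.1, what survives is precisely the completed graph (3.2). The deciding feature is whether an unknown function acts on one of its own arguments. This is common in applications, since reactions consume their reactants and growth rates depend on population size.

The results suggest running structural identifiability analysis twice, on the model as written and on its completion. Parameters that pass both analyses are recovered by any bounded sequence of fits whose misfit vanishes. Parameters that pass only the first can be recovered only through further restrictions on the learnt functions. Those restrictions should then be reported as modelling assumptions.

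Our theorems concern the existence of fits, and do not say which fits a particular optimiser will find. Convergence holds in mean square over initial conditions, and is not claimed for each one. The general constructions need not respect sign or monotonicity constraints. It remains open to describe the limits under such constraints, without (3.3), or when several unknown functions are mixed with fully mechanistic equations.

## Appendix A: Proofs

All periodic functions have period one. For a sequence of fields $W^N$, we write $X^N$ for the trajectories and $T^N(x)$ for the smaller of $T$ and the time at which the boundary is reached.

We often use the following fact. For any continuous $v$, and all but countably many constants $c$, we have $v+c\ne0$ almost everywhere.

### A.1 Convergence lemmas

**Lemma A.1.** *Let $V$ and $W^N$ be fields, and put*

$$
r^N(x)=\sup_{t\le T^N(x)}\Big|X^N(t,x)-x-\int_0^tV(X^N(s,x))\,ds\Big| .
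$$

*If $r^N\to0$ in measure, then $d(W^N,V)\to0$. In particular, this holds if $\|W^N-V\|\to0$.*

*Proof.* Extend $V$ to a bounded Lipschitz field on $\mathbb R^n$, with flow $\Phi_t$. By Gronwall's inequality, $|X^N(t,x)-\Phi_t(x)|\le Cr^N(x)$ for $t\le T^N(x)$.

Let $\Pi$ be the hyperplane of a facet of $Q$. The map $(t,\xi)\mapsto\Phi_{-t}(\xi)$ is locally Lipschitz on $\mathbb R\times\Pi$. If $V(\xi)$ is parallel to $\Pi$, its derivative in the direction $(1,V(\xi))$ vanishes. By the area formula, such points have a null image. Hence almost every orbit meets these hyperplanes only transversally, and leaves $Q$ immediately after first reaching its boundary.

Arguing along subsequences, we may assume that $r^N\to0$ almost everywhere. For almost every $x$, the time $T^N(x)$ then converges to the corresponding time for $V$, and the stopped trajectories converge uniformly. Dominated convergence completes the proof. ∎

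The next lemma is a version of averaging in measure [10].

**Lemma A.2.** *Let $U(x,\tau)\in\mathbb R^n$ and $\rho(x,\tau)>0$ be Lipschitz, and periodic in $\tau$. Suppose that $\int_0^1\rho\,d\tau=1$ and that $\rho U_k$ does not depend on $\tau$. Put $V=\int_0^1\rho U\,d\tau$. If $V_k\ne0$ almost everywhere, then $W^N(x)=U(x,Nx_k)$ converges to $V$ in $d$.*

*Proof.* Note that $\rho U_k=V_k$. The function $P(x,\tau)=\int_0^\tau\rho\,(U-V)\,d\tau'$ is Lipschitz and periodic. Put $\eta_\varepsilon=\varepsilon^2/(V_k^2+\varepsilon^2)$. Along $X^N$, for almost every $t<T^N$,

$$
\frac{d}{dt}\Big[\frac1N\,\frac{V_k}{V_k^2+\varepsilon^2}\,P(X^N,NX_k^N)\Big]=(1-\eta_\varepsilon)(W^N-V)+O_\varepsilon(1/N).
$$

Therefore

$$
r^N(x)\le \frac{C_\varepsilon}{N}+C\int_0^{T^N(x)}\eta_\varepsilon(X^N(t,x))\,dt .
$$

Put $\rho^N(x)=\rho(x,Nx_k)$. The $k$th component of $\rho^NW^N$ is $V_k$, so $\operatorname{div}(\rho^NW^N)$ is bounded uniformly in $N$. Liouville's formula holds almost everywhere for Lipschitz fields. It shows that $\rho^N(X^N)\det\nabla_xX^N$ has logarithmic time derivative $\operatorname{div}(\rho^NW^N)/\rho^N$, evaluated at $X^N$.

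The injective map $x\mapsto X^N(t,x)$, on $\{T^N>t\}$, thus has Jacobian bounded below uniformly in $N$ and $t$. Changing variables gives

$$
\limsup_N\int_Qr^N\,dx\le C\int_Q\eta_\varepsilon\,dx .
$$

The right-hand side tends to zero with $\varepsilon$, so Lemma A.1 applies. ∎

Now write $x=(z,x')$, where $z$ is one coordinate, and fix Lipschitz right-hand sides $V'$ for $x'$. We identify a Lipschitz function $v$ with the field $\dot z=v$, $\dot x'=V'$. Put $D=V'\cdot\nabla_{x'}$.

A *phase* is a smooth function $\theta$ with $\partial_z\theta>0$ on $Q$. The value of $\dot z$ that keeps $\theta$ constant is $s_\theta=-D\theta/\partial_z\theta$. For $0<\lambda<1$, define

$$
H_\lambda(\alpha,\beta)=\begin{cases}\big(\lambda/\alpha+(1-\lambda)/\beta\big)^{-1},&\alpha\beta>0,\\ 0,&\alpha\beta\le0,\end{cases}
$$

$$
L_{\theta,\lambda}(v,w)=s_\theta+H_\lambda(v-s_\theta,\,w-s_\theta).
$$

The function $H_\lambda$ is continuous and positively homogeneous. Its partial derivatives are bounded by $1/\lambda$ and $1/(1-\lambda)$, so it is Lipschitz. Also $L_{\theta,\lambda}(v,v)=v$. The formula combines the harmonic mean of scalar homogenisation [11] with sliding motion [12].

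**Lemma A.3.** *Let $v,w$ be Lipschitz. Let $\sigma_N$ be periodic Lipschitz functions with range $[0,1]$ that converge almost everywhere on $[0,1]$ to the indicator of $[0,\lambda]$. Then*

$$
\sigma_N(N\theta)\,v+\big(1-\sigma_N(N\theta)\big)\,w\ \longrightarrow\ L_{\theta,\lambda}(v,w)\quad\text{in } d.
$$

*Proof.* Fix $x$. The trajectories are uniformly Lipschitz in time. By Arzelà–Ascoli and Lemma A.1, it suffices to consider a subsequence with $T^N\to T'$ and $X^N\to X$ uniformly, and to show that $X$ solves the limit equation on $[0,T')$. For the components $x'$ this is immediate.

Put $\alpha=(v-s_\theta)\partial_z\theta$ and $\beta=(w-s_\theta)\partial_z\theta$. Then $\theta^N=\theta(X^N)$ satisfies

$$
\dot\theta^N=\sigma_N(N\theta^N)\,\alpha(X^N)+\big(1-\sigma_N(N\theta^N)\big)\,\beta(X^N).
$$

First consider this scalar equation with non-zero constants $\alpha,\beta$. If their signs differ, the right-hand side vanishes in every closed interval of length $1/N$, so solutions move by at most $1/N$. If their signs agree, solutions cross each such interval in time $(1+o(1))/(N|H_\lambda(\alpha,\beta)|)$. In both cases the increment over a time $\delta$ tends to $\delta H_\lambda(\alpha,\beta)$, uniformly in the starting point.

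In general, fix $t<T'$ and a small $\varepsilon>0$. For small $\delta$ and large $N$, compare $\theta^N$ on $[t,t+\delta]$ with the solutions for the non-zero constants $\alpha(X(t))\pm\varepsilon$ and $\beta(X(t))\pm\varepsilon$. Let $N\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. The right derivative of $\theta(X)$ is found to be $H_\lambda(\alpha(X),\beta(X))$. Almost everywhere it also equals $(\dot z-s_\theta)\partial_z\theta$. Homogeneity gives $\dot z=L_{\theta,\lambda}(v,w)$. ∎

### A.2 Combining the constructions

Keep $V'$ fixed, and suppose that some coordinate $y$ of $x'$ has non-zero velocity almost everywhere. Let $a$ be a finite list of smooth functions that includes $z$ and $y$. Let $\mathcal A$ be the set of Lipschitz functions of $a$. From now on, phases are required to be linear combinations of the entries of $a$.

An *$\mathcal A$-convex combination* is a finite sum $\sum_r\chi_rv_r$ with $\chi_r\in\mathcal A$, $\chi_r\ge0$ and $\sum_r\chi_r=1$. Let $\mathcal K$ be a non-empty set of Lipschitz functions that is closed under these combinations. Its *hull* $\widehat{\mathcal K}$ is the smallest uniformly closed subset of $C(Q)$ that contains $\mathcal K$ and is closed under these combinations and under all the operations $L_{\theta,\lambda}$.

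**Lemma A.4.** *Every Lipschitz function in $\widehat{\mathcal K}$ is a limit of $\mathcal K$.*

*Proof.* Let $\mathcal K'$ be the set of $\mathcal A$-convex combinations

$$
v=\sum_r\chi_rL_r(v_r,w_r),\qquad v_r,w_r\in\mathcal K,\quad L_r=L_{\theta_r,\lambda_r}.
$$

It contains $\mathcal K$, consists of Lipschitz functions and is closed under $\mathcal A$-convex combinations. The hull is the uniform closure of $\mathcal K\cup\mathcal K'\cup\mathcal K''\cup\cdots$. By induction and Lemma A.1, it suffices to show that each $v\in\mathcal K'$ is a limit of $\mathcal K$.

We first move the terms to disjoint regions. Fix $v_0\in\mathcal K$, and for $b\in[0,1]$ put

$$
\Gamma_r(x,b)=L_r\big(v_0+b(v_r-v_0),\,v_0+b(w_r-v_0)\big)(x)-v_0(x).
$$

This function is Lipschitz and vanishes at $b=0$. With $c_r=\chi_1+\dots+\chi_r$ and $c_0=0$, define

$$
\beta_r(x,\tau)=\min\big\{1,\ \varepsilon^{-1}\max\{0,\ \min(\tau-c_{r-1},\,c_r-\tau)\}\big\},\qquad 0\le\tau\le1,
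$$

and extend it periodically. The $\tau$-average of $v_0+\sum_r\Gamma_r(x,\beta_r(x,\tau))$ is $v+O(\varepsilon)$. Apply Lemma A.2 with $\rho=1$ and the coordinate $y$. It then suffices to approximate functions

$$
u=v_0+\sum_r\Gamma_r(x,b_r(x)),\qquad b_r(x)=\beta_r(x,Ny).
$$

Here $b_r\in\mathcal A$, and at most one $b_r$ is non-zero at each point.

We now replace the terms one at a time. Let $u_0$ be $u$ with its $r$th term removed. Since $u_0=v_0$ wherever $b_r>0$,

$$
u=L_r\big(u_0+b_r(v_r-v_0),\,u_0+b_r(w_r-v_0)\big).
$$

By Lemma A.3, at an arbitrarily small cost in $d$, we may replace the $r$th term by

$$
b_r\big(\zeta_rv_r+(1-\zeta_r)w_r-v_0\big),\qquad \zeta_r\in\mathcal A,\quad 0\le\zeta_r\le1 .
$$

The new term also vanishes where $b_r=0$, so the procedure can be repeated for each $r$. The result is an $\mathcal A$-convex combination of $v_0$ and the $v_r,w_r$. It therefore lies in $\mathcal K$. ∎

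We record three rules for the hull. The last two use the phase $\theta=z$, for which $L_{\theta,\lambda}=H_\lambda$.

- **Locking.** If $v,w\in\widehat{\mathcal K}$ and $w<s_\theta<v$, then $s_\theta=L_{\theta,\lambda}(v,w)\in\widehat{\mathcal K}$.
- **Rectification.** Suppose that $\widehat{\mathcal K}$ contains functions $w_+>0$ and $w_-<0$. If $v\in\widehat{\mathcal K}$, then $\max(v,0)$ and $\min(v,0)$ lie in $\widehat{\mathcal K}$. They are the uniform limits of $H_\lambda(v,w_\pm)$ as $\lambda\to1$.
- **Amplification.** Suppose that $\widehat{\mathcal K}$ contains $0$ and a constant $M>0$. If $w>0$ has a positive multiple in $\widehat{\mathcal K}$, then $(1/w+1/M)^{-1}\in\widehat{\mathcal K}$. It is the uniform limit of $H_\delta(\delta w,M)$ as $\delta\to0$.

**Lemma A.5.** *Suppose that $\mathcal K$ contains the constants $\pm M$ and the functions $\pm q$, where $q$ may be zero. Let $v$ be Lipschitz, with $\|v\|<M/4$, and suppose that $v$ is a continuous function of $(a,Da,q)$. Then $v$ is a limit of $\mathcal K$.*

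*Proof.* Let $\mathcal P$ be the uniform closure of $\bigcup_{t>0}t\widehat{\mathcal K}$. This is a closed convex cone, so $\mathcal L=\mathcal P\cap(-\mathcal P)$ is a closed vector space. It contains $q$. It also contains $\mathcal A$, since each $\phi\in\mathcal A$ with $\|\phi\|\le M$ is an $\mathcal A$-convex combination of $\pm M$.

Let $\eta$ be an entry of $a$. For small $|\kappa|$, the function $\theta=z-\kappa\eta$ is a phase, and locking gives

$$
s_\theta=\frac{\kappa\,D\eta}{1-\kappa\,\partial_z\eta}\in\widehat{\mathcal K}.
$$

Divide by $|\kappa|$ and let $\kappa\to0$ from either side. This shows that $D\eta\in\mathcal L$.

By rectification, $\mathcal P$ is closed under $\max(\cdot,0)$ and $\min(\cdot,0)$. Since $-\max(u,0)=\min(-u,0)$, the space $\mathcal L$ is closed under $\max(\cdot,0)$, and so is a vector lattice. The lattice form of the Stone–Weierstrass theorem, applied on the image of $Q$ under $(a,Da,q)$, shows that $\mathcal L$ contains every continuous function of $(a,Da,q)$.

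Put $u=2v+M/2$, so that $0<u<M$. Then $w=(1/u-1/M)^{-1}$ is positive and lies in $\mathcal L$. It is thus a uniform limit of positive functions that have positive multiples in $\widehat{\mathcal K}$. Amplification and closedness give $u\in\widehat{\mathcal K}$. Hence $v=\tfrac12u+\tfrac12(-M/2)\in\widehat{\mathcal K}$, and Lemma A.4 applies. ∎

### A.3 Proof of Theorem 3.1(i)

We enlarge the argument lists in finitely many steps, each of which is an imitation. None changes the sets $\operatorname{An}(i)$.

**Step 1: a vertex with a loop acquires all its ancestors.** Suppose that $i\in S_i$ and $S_i\ne\operatorname{An}(i)$. Then there are $k\in S_i$ and $j\in S_k\setminus S_i$, and the vertices $i,j,k$ are distinct. Take $z=x_i$, $y=x_k$ and $a=x_{S_i}$, so that $\mathcal A=\operatorname{Lip}(S_i)$.

For a set $\mathcal F$ of functions, let $[\mathcal F]$ be the set of fields with $V_i\in\mathcal F$ and $V_l-g_l\in\operatorname{Lip}(S_l)$ for $l\ne i$.

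*Claim.* Let $h$ be Lipschitz and let $m,c\in\mathcal A$, with $h=0$ or $m=0$. Let $q\in\operatorname{Lip}(\{j\})$, and let $V\in[\{m+cq\}]$ satisfy $q>\|V_k\|$. Then $V$ is a limit of fields in $[h+\mathcal A]$ that are bounded in terms of $\|V\|,\|h\|,\|m\|,\|c\|$ and $\|q\|$.

To prove this, add an arbitrarily small constant to $V_j$ so that $V_j\neq0$ almost everywhere. Let $\sigma$ be a periodic Lipschitz function with mean zero and $|\sigma|\le1$, taking each of the values $\pm1$ on a fraction at least $\tfrac12-\varepsilon$ of its period. Put

$$
U_k=V_k+q\,\sigma(\tau),\qquad U_i=m+c\,|U_k|,\qquad U_l=V_l\quad(l\ne i,k).
$$

Since $|V_k+q|+|V_k-q|=2q$, the average of $U$ is $V+O(\varepsilon)$. Apply Lemma A.2 with $\rho=1$ and the coordinate $x_j$. The term $q\,\sigma(Nx_j)$ is allowed in equation $k$, because $j\in S_k$.

It therefore suffices to treat fields $W$ whose components other than $W_i$ are allowed, with

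$$
W_i=m+c\,|W_k|,\qquad \|W_k\|<2\|q\| .
$$

After adding a small constant to $W_k$, and changing $W_i$ accordingly, we may assume that $W_k\ne0$ almost everywhere. Fix the components other than $W_i$, and put

$$
\gamma=4\|c\|+1,\qquad M=\|h\|+2\|m\|+2\gamma\|q\|,\qquad \mathcal K=\{h+\phi:\phi\in\mathcal A,\ \|\phi\|\le M\}.
$$

Locking between $h-M$ and $h+M$, with the phases $z\mp\gamma y$, gives $\pm\gamma W_k\in\widehat{\mathcal K}$. Rectifying these functions and taking averages gives $\pm\frac\gamma2|W_k|\in\widehat{\mathcal K}$. Combining the latter with weights $\frac12\pm2c/\gamma$ gives $2c|W_k|\in\widehat{\mathcal K}$, and combining them with equal weights gives $0\in\widehat{\mathcal K}$.

Thus $2m\in\widehat{\mathcal K}$, either because $m=0$ or because $h=0$. It follows that $W_i\in\widehat{\mathcal K}$, and Lemma A.4 proves the claim.

We use the claim twice, for target fields bounded by $B$.

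First take $h=g_i$, $m=0$, $q=B+1$ and $c=V_i/q$. This shows that $[g_i+\mathcal A]$ imitates $[\mathcal A]$.

Next let $V\in[\operatorname{Lip}(S_i\cup\{j\})]$, perturbed slightly so that $V_k\ne0$ almost everywhere. Let $q$ be $x_j$ plus a constant, chosen so that $q>B+1$ on $Q$. The set

$$
\mathcal K_1=\{m+cq:\ m,c\in\mathcal A,\ \|m\|\le4B+1,\ \|c\|\le1\}
$$

is closed under $\mathcal A$-convex combinations and contains $\pm(4B+1)$ and $\pm q$. By Lemma A.5, $V$ is a limit of fields with $i$th component in $\mathcal K_1$ and the other components unchanged. The claim with $h=0$ applies to these fields. Hence $[\mathcal A]$ imitates $[\operatorname{Lip}(S_i\cup\{j\})]$.

Repeating this second argument, we reach $[\operatorname{Lip}(\operatorname{An}(i))]$. By (3.3), this equals $[g_i+\operatorname{Lip}(\operatorname{An}(i))]$. We may therefore assume that $S_i=\operatorname{An}(i)$ at every vertex with a loop.

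**Step 2: such a vertex passes its ancestors on.** Suppose that $S_k=\operatorname{An}(k)$, that $k\in S_i$ and that $i\ne k$. We show that $S_i$ can be enlarged to $S_i\cup S_k$. Let $V$ belong to the enlarged model. By (3.3), the allowed $k$th components are exactly the functions in $\operatorname{Lip}(S_k)$. We may assume that $V_k\ne0$ almost everywhere.

Take a fine Lipschitz partition of unity $(\chi_r)$ in the variables indexed by $S_k\setminus S_i$, and freeze those variables at one point of each support. Up to an arbitrarily small uniform error,

$$
V_i=g_i+\sum_r\chi_r\phi_r,\qquad \phi_r\in\operatorname{Lip}(S_i),\quad \|\phi_r\|\le\|V_i-g_i\|.
$$

Choose periodic Lipschitz functions $e_r$ with values in $[0,1]$ and disjoint supports in $(0,\tfrac12)$ modulo one, each equal to $1$ on some interval. Choose periodic Lipschitz functions $\omega_r\ge0$ of mean one, supported where $e_r=1$. Put

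$$
\rho=\tfrac12+\tfrac12\sum_r\chi_r\,\omega_r(\tau),\qquad U_k=\frac{V_k}{\rho},\qquad U_i=g_i+2\sum_r\phi_r\big(e_r(\tau)-e_r(\tau-\tfrac12)\big),
$$

and $U_l=V_l$ otherwise. Then $\int_0^1\rho\,d\tau=1$ and $\int_0^1\rho U\,d\tau=V$.

The fields $U(x,Nx_k)$ belong to the model before enlargement. They satisfy $\|U_k\|\le2\|V_k\|$ and $\|U_i-g_i\|\le2\max_r\|\phi_r\|$. By Lemma A.2 they converge to $V$.

**Conclusion.** Each relay is reached from a vertex with a loop by a path within its strongly connected component. All vertices on that path have the same ancestors. Applying Step 2 along these paths gives $S_k=\operatorname{An}(k)$ for every relay $k$. Applying it to every edge leaving a relay then gives the lists $\bar S_i$. ∎

### A.4 Proofs of Theorem 3.1(ii) and Proposition 3.4(i)

Write $W=g+f$. Extend $f$ and $g$ to $\mathbb R^n$ by coordinatewise projection onto the box, and mollify. This preserves argument lists, supremum bounds and the Lipschitz bound for $g$. By Lemma A.1, it suffices to prove the estimates for these smooth functions. Let $\Phi_t$ be the flow of $W$ on $\mathbb R^n$.

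Let $\psi\in C_c^\infty(Q^\circ)$. Choose $\delta_0\le T$, using only the bounds on $\|V\|$ and $\|W\|$, so that trajectories of both fields from $\operatorname{supp}\psi$ stay in $Q^\circ$ until time $\delta_0$. For $x\in\operatorname{supp}\psi$ and $\delta\le\delta_0$,

$$
\frac1\delta\int_0^\delta f_i(\Phi_t(x))\,dt=V_i(x)-g_i(x)+O(\delta)+\frac{X_i^W(\delta,x)-X_i^V(\delta,x)}{\delta}.
$$

With $I(t)=\int f_i(\Phi_t(x))\,\psi(x)\,dx$, this gives

$$
\Big|\int(V_i-g_i)\,\psi\,dx-\frac1\delta\int_0^\delta I(t)\,dt\Big|\le C\Big(\delta+\frac{d(V,W)}{\delta}\Big). \tag{A.1}
$$

Let $A=\bigcup_{k\in S_i\cap R}\operatorname{An}(k)$, and let $E$ be the complement of $A\cup R$. Then $S_i\subseteq A\cup E$, and $E$ is a union of strongly connected components without loops. Define $\Psi_t:\mathbb R^n\to\mathbb R^n$ by

$$
\Psi_t(x)_l=\begin{cases}\Phi_t(x)_l,&l\in E,\\ x_l,&l\notin E.\end{cases}
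$$

Order the components so that ancestors come first. By (3.3), $\Psi_t$ is block triangular. Its diagonal blocks outside $E$ are identity maps. For a component $K\subseteq E$, with the earlier initial values fixed, the diagonal block is the time-$t$ map of a non-autonomous ODE. It is therefore a diffeomorphism, with Jacobian

$$
\exp\int_0^t\sum_{l\in K}\partial_lW_l(\Phi_s)\,ds=\exp\int_0^t\sum_{l\in K}\partial_lg_l(\Phi_s)\,ds .
$$

Hence $\Psi_t$ is a diffeomorphism with $\Psi_t(x)=x+O(t)$ and Jacobian $1+O(t)$. These bounds involve no derivatives of $f$.

Put $\xi=\Psi_t(x)$. The set $A$ contains the ancestors of its members, so $\Phi_t(x)_A$ depends only on $x_A=\xi_A$. Consequently $f_i(\Phi_t(x))=F_t(\xi)$, where $F_t$ is bounded by $\|f_i\|$ and depends only on the coordinates in $A\cup S_i=\bar S_i$. Changing variables,

$$
I(t)=\int F_t(\xi)\,\psi(\xi)\,d\xi+O(t). \tag{A.2}
$$

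If $\psi=\partial_j\varphi$ with $j\notin\bar S_i$, the last integral vanishes. Taking $\delta=\min\{\delta_0,d(V,W)^{1/2}\}$ in (A.1), or letting $\delta\to0$ if $d(V,W)=0$, proves (3.4).

For a bounded limit $V$, it follows that $\partial_j(V_i-g_i)=0$ on the box for all $j\notin\bar S_i$. Thus $V\in\mathcal M(\bar S,g)$, which completes the proof of Theorem 3.1.

If there are no loops, then $\operatorname{div}W=\operatorname{div}g$ whatever the form of $g$. We may take $\Psi_t=\Phi_t$, and (A.2) holds with $F_t=f_i$. The estimate in Proposition 3.4(i) then follows from (A.1).

Now let $(f^N,p^N)$ be a bounded sequence of fits converging to $V$, and let $p^N\to p$ along a subsequence. By the estimate, $f_i^N$ converges weakly to $V_i-g_i(\cdot\,;p)$. This function therefore depends only on $x_{S_i}$, and vanishes if $f_i$ is absent. So $V$ belongs to the model with parameter $p$, which proves the remaining assertions. ∎

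### A.5 Proof of Theorem 3.3

If $d(W^N,V)\to0$, then along a subsequence the trajectories converge uniformly for almost every $x$. The equations $X_i(t)=x_i+\int_0^tg_i(X)\,ds$, for $i\ge2$ and small $t$, pass to the limit. Hence $V_i=g_i$ for $i\ge2$.

For the converse, suppose first that $g_k\equiv0$ for all $k\in S\setminus\{1\}$. Then $Dx_S=0$, so injectivity forces $S=\{1,\dots,n\}$, and there is nothing to prove. Otherwise, analyticity gives a $k\in S\setminus\{1\}$ with $g_k\ne0$ almost everywhere. Take $z=x_1$ and $y=x_k$. Let $\mathcal A_m$ be the set of Lipschitz functions of $a^{(m)}=(x_S,\dots,D^mx_S)$.

Apply Lemma A.5 with $a=a^{(m)}$, $q=0$ and $\mathcal K=\{\phi\in\mathcal A_m:\|\phi\|\le M\}$. It shows that $\mathcal A_m$ imitates the set of Lipschitz functions on $Q$ that are continuous functions of $a^{(m+1)}$. This set contains $\mathcal A_{m+1}$. For $m=r$ it contains all Lipschitz functions, because (3.6) is injective on the compact set $Q$.

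By transitivity, $\mathcal A_0=\operatorname{Lip}(S)$ imitates all Lipschitz functions. This proves the theorem when $g_1\in\operatorname{Lip}(S)$.

In general, take $a=x_S$ and $\mathcal K=g_1+\mathcal A_0$. Locking with $\theta=z$ gives $0\in\widehat{\mathcal K}$. For $\phi\in\mathcal A_0$ and $0<t<1$, convexity then gives $t(g_1+\phi/t)\in\widehat{\mathcal K}$. Letting $t\to0$ shows that $\phi\in\widehat{\mathcal K}$. By Lemma A.4, every member of $\mathcal A_0$ is a limit of the model. So is every limit of $\mathcal A_0$. ∎

### A.6 Proof of Proposition 3.4(ii)

Let $z_N\to z\in J$, and let $x^0$ be the point given by the hypothesis. Choose $x^+$ arbitrarily near $x^0$, with $x_1^+=z$ and $V_1(x^+)>0$. An open set of initial conditions gives $V$-trajectories that cross the level $z$ upwards while staying arbitrarily near $x^+$.

For large $N$, some trajectory of the $N$th model therefore crosses the level $z_N$ upwards near $x^+$. When it first reaches that level, $f^N(z_N)+g_1\ge0$. Hence $\liminf f^N(z_N)\ge-g_1(x^0)$. Downward crossings give $\limsup f^N(z_N)\le-g_1(x^0)$.

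Since $z_N\to z$ was arbitrary, $f^N$ converges locally uniformly on $J$. Passing to the limit in the integral equation for $X_1$, as in Section A.5, gives $V_1=f+g_1$. ∎

### A.7 Proofs for Sections 4 and 5

*Proof of Proposition 4.1.* Let $(f^N,p^N)$ be a bounded sequence of fits with vanishing misfit, and let $p$ be a limit point of $p^N$. The constant in (3.4) is uniform in $N$. It follows that $V^*\in\mathcal M(\bar S,g(\cdot\,;p))$. Structural identifiability in the completed model then gives $p_l=p_l^*$, and hence $p_l^N\to p_l^*$.

Conversely, suppose that $V^*\in\mathcal M(\bar S,g(\cdot\,;p))$ for some $p$ with $p_l\ne p_l^*$. Theorem 3.1(i) gives bounded fits with $p^N=p$ and vanishing misfit. ∎

*Proof of Proposition 4.2.* Let $\mu$ be the law of the initial condition. The total variation distance between the laws of the data under $W$ and under $V$ is at most

$$
m\int_Q\min\Big\{1,\ C\sum_{k=1}^K\big|G(X^W(t_k,x))-G(X^V(t_k,x))\big|\Big\}\,\mu(dx).
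$$

This tends to zero with $d(W,V)$, because $G$ is continuous and $\mu$ has a density. Bounds on the probability of an event therefore pass from a set of fields to its limits. Apply this to the event that the test rejects, and to the event that the confidence set contains $p'$. ∎

*Proof of Proposition 5.1.* We have $\partial_3V_1=k_1$ and $\partial_3V_2=k_1+k_2$. These determine both constants, and hence $f$. The variable $y=X_2-X_1$ satisfies $y(t)-y(0)=k_2\int_0^tX_3\,ds$. Passing to the limit along convergent trajectories shows that $k_2$ is stably identifiable.

Now fix any $k_1$ and take $k_2=k_2^*$. In the coordinates $z=X_1-(k_1/k_2)y$, $y$ and $w=X_2+X_3$, the model is

$$
\dot z=-f,\qquad \dot y=k_2(w-z)-(k_1+k_2)y,\qquad \dot w=0,
$$

where $f$ is an arbitrary Lipschitz function of $(z,y)$. The linear change of variables maps $Q$ to a polytope and replaces $d$ by an equivalent metric. The map $(z,y,Dy)$ is injective. By Theorem 3.3, the model imitates the one in which $f$ is any Lipschitz function of the whole state. With $\Delta=k_1-k_1^*$, the choice $f^*+\Delta X_3$ gives the true field.

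Finally, suppose that $f^*\ge0$ and $\Delta>0$. Take $a=(z,y)$ and $\mathcal K=\{v\in\mathcal A:-M\le v\le0\}$, with $M$ large. Locking between $-M$ and $0$, with the phase $z+2\Delta y/k_2$, gives $-2\Delta X_3\in\widehat{\mathcal K}$. Averaging with $-2f^*\in\mathcal K$ gives $-(f^*+\Delta X_3)\in\widehat{\mathcal K}$. Since $\dot y=k_2X_3>0$, Lemma A.4 applies. ∎
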